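# GAME-THEORETIC OPTIMAL PORTFOLIOS BEYOND RATIO PAYOFFS

Claude

*Autonomous unpublished manuscript*

Two investors trade in one market and may then gamble fairly with the proceeds. One pays the other a bounded function $\psi$ of the two final capitals, subject to a mild regularity condition. From $\psi$ alone we construct a concave utility $U$, and we find a necessary and sufficient condition for every positive capital that maximizes expected $U$ to be minimax for both players in every market. All symmetric games satisfy the condition. So do the bounded ratio games of Bell and Cover, for which $U$ is logarithmic. The logarithm also solves a class of games with no scale invariance.

(PORTFOLIO; GAME THEORY; EXPECTED UTILITY; LOG INVESTMENT)

## 1. Introduction

Consider two investors, each of whom places one unit of capital in $m$ stocks. The vector $\mathbf X\ge 0$ of closing values has a known distribution, and a portfolio $\mathbf b$, with $b_i\ge0$ and $\sum b_i=1$, returns the capital $S=\mathbf b^t\mathbf X$. More generally, a *market* is any convex family $\mathbf S$ of finite nonnegative random variables on one probability space. This covers constrained portfolios and sequential investment in dependent stocks.

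Bell and Cover (1988, Theorem 3) solved the contest in which the payoff is a nondecreasing function $\phi$ of the ratio of the final capitals. Given optimal fair gambles for the game without a market, each player should multiply the log optimal capital by his gamble. Their proof divides both capitals by the log optimal one, so it needs a payoff that such a division leaves unchanged. We ask what happens when the payoff depends on the two capitals in a general way.

Let $\mathbf G_s$ be the set of distributions on $[0,\infty)$ with mean at most $s$. Player $i$ chooses a capital $S_i\in\mathbf S$ and a measurable rule $K_i(\omega,s_1,s_2)\in\mathbf G_{s_i}$. Once the state $\omega$ and the capitals are revealed, final capitals $Z_1,Z_2$ are drawn independently from the distributions $K_i(\omega,S_1,S_2)$. Player 2 pays player 1
$$E\psi(Z_1,Z_2).\tag{1.1}$$
This is the *market $\psi$-game*. Its rules are those of the conditionally randomized game in Bell and Cover (1988, §6). A strategy is *optimal* if it belongs to a saddle point, and a capital is optimal for a player if one of his optimal strategies uses it.

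Except in Theorem 5 and Example 4, $\psi$ is a bounded Borel function, scaled so that $|\psi|\le1$, and is regular in the following sense. Let $\underline\psi(x,\cdot)$ be the lower semicontinuous envelope of $\psi(x,\cdot)$, and let $\overline\psi(\cdot,y)$ be the upper semicontinuous envelope of $\psi(\cdot,y)$. We call $\psi$ *regular* if
$$\liminf_{x'\downarrow x}\underline\psi(x',y)\ \ge\ \psi(x,y)\ \ge\ \limsup_{y'\downarrow y}\overline\psi(x,y')\qquad\text{for all }x,y\ge0.\tag{1.2}$$
Thus a little extra capital protects a player against sufficiently small changes in his opponent's capital. Monotonicity is not required. The following bounded payoffs are regular:

- (a) every continuous $\psi$;
- (b) $\phi(x/y)$ for nondecreasing $\phi$, with $\phi(0)$ and $\phi(\infty)$ defined as limits and $0/0=1$;
- (c) $\phi(x-y)$ for nondecreasing $\phi$;
- (d) $\operatorname{sgn}(\lfloor x\rfloor-\lfloor y\rfloor)$, which compares capitals in whole units;
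- (e) $(f(x)-f(y))/(f(x)+f(y))$, with $0/0=0$, for continuous $f$ that is positive on $(0,\infty)$.

The game is *symmetric* if $\psi(x,y)=-\psi(y,x)$.

In §2 we prove that the game with fixed capitals $s,t>0$ and no market has a value $V(s,t)$ and optimal strategies. We put $v(s)=V(s,s)$ and show that
$$U'(s)=\tfrac12\big(\partial_1V(s,s)-\partial_2V(s,s)\big),\tag{1.3}$$
read with one-sided derivatives, defines a concave utility $U$. In §3 we study the *$U$-optimal* capitals, that is, the positive maximizers of expected $U$. One exists, for instance, whenever there are finitely many stocks and their values are positive.

The main result is Theorem 3 in §4. The $U$-optimal capitals are optimal for both players in every market if and only if $v$ is an affine function of $U$. If it is not, there is a market with two stocks and two states in which no portfolio is optimal for both. The condition holds for all symmetric games and all ratio games, since $v$ is then constant. In these cases a player should

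1. maximize expected $U$, where $U$ does not depend on the market, and
2. finish with a fair gamble that depends only on $\psi$, on his own capital and, at corners of $U$, on whether he is ahead.

In these cases, moreover, if a $U$-optimal capital exists, no capital with smaller expected utility is optimal. For bounded nonconstant $\phi$ this identifies all optimal strategies in Bell and Cover's original game.

In §5 we show that two essentially different smooth, strictly concave utilities can describe optimal play in all markets only if $V$ is additively separable. We also give a sufficient condition for unbounded payoffs that contains Bell and Cover's theorem. In §6 we compute $U$ for several symmetric games.

The payoff $P(Z_1\ge Z_2)$ was treated by Bell and Cover (1980). Garivaltis (2018, 2019) carries the ratio theorem to continuous time. Ramdas (2026) carries the 1980 result to testing by betting, and proves a converse for that comparison under uniform randomization. Ranking games with mean constraints and no market are studied by Hart (2008) and Alpern and Howard (2017). Symmetric payoffs are the nontransitive utilities of Fishburn (1982). Ray and Robson (2012) show that fair gambling makes a utility for status concave in a large population. Bernard, Chen and Vanduffel (2015) rationalize an investor's choice by a concave utility that is built from the market at hand, whereas our $U$ is the same for all markets. Condition (1.2) is in the spirit of the payoff security of Reny (1999), and the concavity of $U$ is an instance of the monotonicity of saddle subdifferentials (Rockafellar 1970).

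## 2. Optimal Strategies and Prices in the Primitive $\psi$-Game

Write $\psi(G,H)=\iint\psi\,dG\,dH$, and identify a number $z$ with the unit mass at $z$. In the *primitive $\psi$-game* with capitals $s,t>0$, player 1 chooses $G\in\mathbf G_s$, player 2 chooses $H\in\mathbf G_t$, and the payoff is $\psi(G,H)$.

**THEOREM 1.** *The primitive game has a value $V(s,t)$, which is concave and nondecreasing in $s$ and convex and nonincreasing in $t$. There are optimal strategies $G,H$ and numbers $\alpha,\beta\ge0$ such that, for all $z\ge0$,*
$$\psi(z,H)\le V(s,t)+\alpha(z-s),\qquad \psi(G,z)\ge V(s,t)-\beta(z-t).\tag{2.1}$$

**REMARK.** Some regularity is needed. If $\psi(x,y)=-1_{\{y>1\}}$ and $t=1$, player 2 has no optimal strategy.

**PROOF.** Fatou's lemma and (1.2), applied along $z_n\downarrow z$, show that for any affine function $\ell$,
$$\underline\psi(z,H)\le\ell(z)\ \text{ for all }z\quad\Longrightarrow\quad\psi(z,H)\le\ell(z)\ \text{ for all }z.\tag{2.2}$$

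We use the following case of the minimax theorem of Fan (1953). If $C$ is convex, $K$ is compact and convex, and a real function $F$ on $C\times K$ is affine in each variable and lower semicontinuous in the second, then $\min_K\sup_CF=\sup_C\min_KF$.

Let $\mathbf G_r^0$ consist of the finitely supported members of $\mathbf G_r$. Take $C=\mathbf G_s^0$, $K=\mathbf G_t$ with the weak topology, and $F=\underline\psi$. The set $K$ is closed and tight, hence compact. Let $w$ be the common value of the two sides, and let $H$ attain the minimum on the left.

The function $k(r)=\sup\{\underline\psi(G,H):G\in\mathbf G_r^0\}$ is bounded, concave and nondecreasing on $[0,\infty)$, and $k(s)=w$. It has a supporting line at $s$ with some slope $\alpha\ge0$. Hence $\underline\psi(z,H)\le k(z)\le w+\alpha(z-s)$, and by (2.2) the same bound holds for $\psi(z,H)$.

Integrating this bound shows that $H$ holds player 1 to at most $w$. Since $\underline\psi\le\psi$, the lower value of the game is at least $w$. So $w$ is the value and $H$ is optimal. The same argument for the regular payoff $-\psi(y,x)$ supplies $G$ and $\beta$. Monotonicity of $V$ follows from the inclusion of strategy sets, and concavity and convexity follow by mixing optimal strategies. ∎

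Now give both players the capital $s$, and let $v(s)=V(s,s)$. Let $A(s)$ be the set of $\alpha\ge0$ for which some $H\in\mathbf G_s$ satisfies the first inequality below. Let $B(s)$ be the set of $\beta\ge0$ for which some $G\in\mathbf G_s$ satisfies the second:
$$\psi(z,H)\le v(s)+\alpha(z-s),\qquad\psi(G,z)\ge v(s)-\beta(z-s),\qquad z\ge0.\tag{2.3}$$
These numbers are the prices of additional capital to the two players. Subscripts $+$ and $-$ on a derivative will mean right and left.

**THEOREM 2.** *The function $v$ is locally Lipschitz on $(0,\infty)$. The price sets are nonempty compact intervals $A(s)=[\alpha_+(s),\alpha_-(s)]$ and $B(s)=[\beta_+(s),\beta_-(s)]$, with the following properties.*

*(a) At $s$, the one-sided derivatives of $V(\cdot,s)$, $V(s,\cdot)$ and $v$ are $\alpha_\pm(s)$, $-\beta_\pm(s)$ and $\alpha_\pm(s)-\beta_\pm(s)$, respectively.*

*(b) There is a concave nondecreasing function $U$ on $(0,\infty)$ with $U(1)=0$ and*
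$$U'_\pm(s)=\tfrac12\big(\alpha_\pm(s)+\beta_\pm(s)\big)\le1/s.\tag{2.4}$$

*(c) There are $G_s^\pm,H_s^\pm\in\mathbf G_s$, Borel in $s$, that satisfy (2.3) with the prices $\beta_\pm(s),\alpha_\pm(s)$. They may be taken independent of the sign wherever $U$ is differentiable.*

**PROOF.** The price sets are nonempty by Theorem 1, and they are convex because distributions can be mixed. Let $\alpha(s)\in A(s)$ and $\beta(s)\in B(s)$ be arbitrary selections, with corresponding distributions $H_s,G_s$. Putting $z=0$ in (2.3) gives $\alpha(s)+\beta(s)\le2/s$.

When the capitals are $t$ and $s$, player 1 can use $G_t$ and player 2 can use $H_s$. Therefore
$$v(t)+\beta(t)(t-s)\ \le\ V(t,s)\ \le\ v(s)+\alpha(s)(t-s).\tag{2.5}$$
Using (2.5) also with $s$ and $t$ exchanged, we get
$$\big(\alpha(t)-\beta(s)\big)(t-s)\ \le\ v(t)-v(s)\ \le\ \big(\alpha(s)-\beta(t)\big)(t-s).\tag{2.6}$$
So $v$ is locally Lipschitz, and
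$$\alpha(t)+\beta(t)\le\alpha(s)+\beta(s)\qquad\text{for }t>s.\tag{2.7}$$

Suppose that triples $(s_n,\alpha_n,H_n)$, with $H_n\in\mathbf G_{s_n}$, satisfy the first inequality of (2.3), and that $s_n\to s>0$ and $\alpha_n\to\alpha$. The $H_n$ are tight. Every weak limit point $H$ lies in $\mathbf G_s$, and $\underline\psi(z,H)\le v(s)+\alpha(z-s)$ by lower semicontinuity. By (2.2), the triple $(s,\alpha,H)$ satisfies (2.3). Thus the set $\Gamma$ of such triples is closed, and so is the graph of $A$. The same holds for $B$. In particular the price sets are compact.

As $t\downarrow s$, every limit point of $(\alpha(t),\beta(t))$ lies in $A(s)\times B(s)$. By (2.7), its coordinates add up to at most $\alpha_+(s)+\beta_+(s)$, so it equals $(\alpha_+(s),\beta_+(s))$. The argument from the left is the same. Hence
$$\alpha(t)\to\alpha_\pm(s),\qquad\beta(t)\to\beta_\pm(s)\qquad\text{as }t\to s\pm.\tag{2.8}$$

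Choose $\alpha(s)=\alpha_\pm(s)$ and $\beta(s)=\beta_\pm(s)$. Then (2.6) and (2.8) give $v'_\pm=\alpha_\pm-\beta_\pm$. Both outer terms of (2.5) are now $v(s)+\alpha_\pm(s)(t-s)+o(|t-s|)$ as $t\to s\pm$. This gives the derivatives of $V(\cdot,s)$, and those of $V(s,\cdot)$ follow by exchanging the players. This proves (a).

For (b), let $U(s)=\frac12\int_1^s(\alpha_++\beta_+)$ and apply (2.7) and (2.8).

For (c), recall that a Borel subset of a product of Polish spaces, all of whose vertical sections are nonempty and compact, contains the graph of a Borel function (Kechris 1995, Theorem 18.18). The functions $\alpha_\pm=U'_\pm+\frac12v'_\pm$ are Borel, so this applies to $\{(s,H):(s,\alpha_\pm(s),H)\in\Gamma\}$. The distributions $G_s^\pm$ are found in the same way. Off the countable set of corners of $U$, (2.4) forces $\alpha_+=\alpha_-$ and $\beta_+=\beta_-$, and there we use the $+$ selections for both signs. ∎

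We call $U$ the *utility induced by $\psi$*, and we put $U(0)=U(0+)\ge-\infty$.

## 3. Utility Maximization over Convex Families

**DEFINITION.** A capital $S^*\in\mathbf S$ is *$U$-optimal* if $S^*>0$ a.s. and, for every $S\in\mathbf S$, the expectation $E[U(S)-U(S^*)]$ exists and lies in $[-\infty,0]$.

For a function $f$ with one-sided derivatives, and for $s>0$ and $z\ge0$, put
$$D_f(s,z)=\begin{cases}f'_+(s)(z-s),&z\ge s,\\ f'_-(s)(z-s),&z<s.\end{cases}$$
Given $S^*$ and $S$, write $S_r=(1-r)S^*+rS$. The bound (2.4) gives
$$D_U\ge-1,\qquad U(S_r)-U(S^*)\ge\ln(1-r)\quad(0\le r<1).\tag{3.1}$$

The next two lemmas are standard in form. The first extends Theorem 2 of Bell and Cover (1988), by the argument used for the logarithm in Ramdas (2026). Because of (3.1), no moment assumptions are needed.

**LEMMA 1.** *A positive $S^*\in\mathbf S$ is $U$-optimal if and only if $ED_U(S^*,S)\le0$ for all $S\in\mathbf S$.*

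**PROOF.** Sufficiency follows from $U(S)-U(S^*)\le D_U(S^*,S)$. If $S^*$ is $U$-optimal, the quotients $(U(S_r)-U(S^*))/r$ have nonpositive mean. They are at least $-2$ for $r\le\frac12$, and they tend to $D_U(S^*,S)$ as $r\downarrow0$. Fatou's lemma completes the proof. ∎

**LEMMA 2.** *A market of $m$ stocks has a $U$-optimal capital if all $X_i>0$ a.s. It also has one if $\sum X_i>0$ a.s. and $U(0)=-\infty$.*

**PROOF.** The function $\mathbf b\mapsto E[U(\mathbf b^t\mathbf X)-U(\sum X_i)]$ has a nonpositive integrand, so it is upper semicontinuous by Fatou's lemma. At the uniform portfolio it is at least $-\ln m$. It therefore attains a finite maximum on the simplex. Under either hypothesis the maximizing capital is positive. ∎

## 4. The $\psi$-Game for the Stock Market

We first describe the gambles. A player with capital $s>0$, facing an opponent with capital $z$, takes the distribution from Theorem 2(c) with the sign $+$ if $z\ge s$ and the sign $-$ otherwise. Call it $G(s,z)$ for player 1 and $H(s,z)$ for player 2. For every $K\in\mathbf G_z$, Theorem 2 gives
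$$\psi(K,H(s,z))\le v(s)+\tfrac12D_v(s,z)+D_U(s,z),\tag{4.1}$$
$$\psi(G(s,z),K)\ge v(s)+\tfrac12D_v(s,z)-D_U(s,z).\tag{4.2}$$

These bounds already identify the only possible common solutions, whatever the payoff.

**LEMMA 3.** *In any market, a positive capital $S^*$ that is optimal for both players is $U$-optimal.*

**PROOF.** Fix $S\in\mathbf S$ and $0<r\le\frac12$. Let each player in turn use $S_r$, with the gamble just described, against an optimal strategy of the other that uses $S^*$. By (4.2) and (4.1), the value of the game is at least the first and at most the second of the two numbers
$$E\big[v(S_r)+\tfrac12D_v(S_r,S^*)\big]\mp ED_U(S_r,S^*).$$
All integrands are bounded, because $|S^*-S_r|\le S_r$. Hence $ED_U(S_r,S^*)\ge0$.

The variable $-D_U(S_r,S^*)/r$ is $S-S^*$ times a one-sided derivative of $U$ at $S_r$. It is at least $-2$, and it tends to $D_U(S^*,S)$ as $r\downarrow0$. Fatou's lemma gives $ED_U(S^*,S)\le0$, and Lemma 1 applies. ∎

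We need one more observation. Suppose a market has finitely many states and positive capitals, and that $S_1,S_2$ are optimal for players 1 and 2. Then
$$EV(S,S_2)\le EV(S_1,S_2)\le EV(S_1,S)\qquad\text{for all }S\in\mathbf S.\tag{4.3}$$
Indeed, either player can choose $S$ and then play the primitive game optimally in each state. So the value of the market game lies between the outer terms. Taking $S=S_1$ on the left and $S=S_2$ on the right shows that it equals the middle term.

**THEOREM 3.** *For a bounded regular payoff $\psi$ with induced utility $U$, the following are equivalent.*

*(i) There are constants $c$ and $\kappa\in[-1,1]$ such that $v(s)=c+2\kappa U(s)$ for all $s>0$.*

*(ii) In every market, every $U$-optimal capital is optimal for both players.*

*(iii) Every market with two stocks, two equally likely states and positive stock values has a portfolio that is optimal for both players.*

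*Suppose that these conditions hold and that $S^*$ is $U$-optimal. Then the game has the value $Ev(S^*)$ and the optimal strategies*
$$S_1=S_2=S^*,\qquad K_1=G(s_1,s_2),\qquad K_2=H(s_2,s_1).\tag{4.4}$$
*If $S$ is optimal for player 1 and $\kappa>-1$, or for player 2 and $\kappa<1$, then $E[U(S)-U(S^*)]=0$. If in addition $U$ is strictly concave, then $S=S^*$ a.s.*

**REMARK.** Condition (i) says that the two players' prices for capital keep a fixed proportion. It can fail. For $\psi=e^{-2y}-e^{-x}$, Jensen's inequality gives $V=\psi$, and the prices are $e^{-s}$ and $2e^{-2s}$. The restriction on $\kappa$ in the last assertion is also needed, since a player whose capital does not enter $\psi$ may invest as he likes.

**PROOF.** *(i) implies (ii).* Under (i) we have $\frac12D_v=\kappa D_U$. Suppose player 2 follows (4.4), and player 1 uses any capital $S$ and any rule. By (4.1) and Lemma 1, the payoff is at most
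$$Ev(S^*)+(1+\kappa)ED_U(S^*,S)\le Ev(S^*).$$
If instead player 1 follows (4.4) and player 2 uses $S$, then by (4.2) the payoff is at least
$$Ev(S^*)-(1-\kappa)ED_U(S^*,S)\ge Ev(S^*).$$
So (4.4) is a saddle point with the stated value.

*(ii) implies (iii).* This follows from Lemma 2.

*(iii) implies (i).* If $U$ is constant, all prices vanish and $v$ is constant. Suppose that $U$ is not constant. Call a pair $(t,\lambda)$ of positive numbers *exposed* if $t$ is the only maximizer of $U(x)-\lambda x$ over $x>0$.

Let $(t,\lambda)$ be exposed, and let $s$ be a point where $U'(s)$ exists and is positive. The prices $\alpha(s),\beta(s)$ are then unique. Consider two equally likely states and the capitals
$$T_r=\big(s+r/U'(s),\ t-r/\lambda\big),\qquad|r|\le\varepsilon,$$
whose coordinates are the values in the two states. For small $\varepsilon$, this is the market generated by the two positive stocks $T_{-\varepsilon}$ and $T_\varepsilon$. For $r\ne0$,
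$$2EU(T_r)<(U(s)+r)+(U(t)-r)=2EU(T_0).$$
By (iii) and Lemma 3, $T_0$ is therefore optimal for both players.

Apply (4.3) with $S_1=S_2=T_0$ and $S=T_r$, and take right derivatives at $r=0$. Theorem 2(a) gives
$$\frac{\alpha(s)}{U'(s)}\le\frac{\alpha_-(t)}{\lambda},\qquad\frac{\beta(s)}{U'(s)}\le\frac{\beta_-(t)}{\lambda}.\tag{4.5}$$

We now choose $t$, independently of $s$, so that (4.5) holds with $\lambda=U'_-(t)>0$. If $U$ has a corner, let $t$ be a corner. Every $\lambda\in(U'_+(t),U'_-(t))$ gives an exposed pair, and we let $\lambda\uparrow U'_-(t)$. If $U$ has no corner, then $U'$ is continuous, is somewhere positive, and tends to 0 by (2.4). It thus takes uncountably many positive values. Being monotone, it takes only countably many values more than once. Let $U'(t)$ be a positive value that is taken once. Then $(t,U'(t))$ is exposed.

With $\lambda=U'_-(t)$, the left sides in (4.5) add up to 2, and so do the right sides. Both inequalities are therefore equalities. Subtracting them gives
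$$v'(s)=2\kappa U'(s),\qquad\kappa=\frac{\alpha_-(t)-\beta_-(t)}{\alpha_-(t)+\beta_-(t)}.$$
This identity also holds where $U'(s)=0$, since both prices vanish there. So it holds off a countable set. As $v$ and $U$ are locally Lipschitz, (i) follows.

*The last assertion.* By exchanging the players, it suffices to treat a capital $S$ that is optimal for player 1 when $\kappa>-1$. Put
$$w(r)=E[U(S^*)-U(S_r)],\qquad0\le r<1.$$
This function is convex and nonnegative, it is finite by (3.1), and $w(0)=0$.

Player 2 may answer player 1's optimal strategy with the capital $S_r$ and the gamble $H(S_r,S)$. The payoff must be at least $Ev(S^*)$. By (4.1) and (i),
$$0\le-2\kappa w(r)+(1+\kappa)ED_U(S_r,S),\qquad 0<r<1.\tag{4.6}$$
The last integrand lies in $[-1,1/r]$.

Let $q=\sup\{r:w(r)=0\}$, and suppose that $q<1$. Then $w(q)=0$, and $w(r)>0$ for $r>q$. Since $S-S_r=(1-r)(S-S^*)$, the variable $D_U(S_r,S)$ is $1-r$ times the right derivative of the concave function $r\mapsto U(S_r)$. Hence
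$$D_U(S_r,S)\le(1-r)\frac{U(S_r)-U(S_q)}{r-q},\qquad q<r<1.$$
Substituting in (4.6), we obtain
$$0\le-w(r)\Big[2\kappa+(1+\kappa)\frac{1-r}{r-q}\Big].$$
The bracket is positive for $r$ close to $q$, a contradiction. So $w\equiv0$.

The quotients $(U(S_r)-U(S^*))/r$ thus have mean zero. They decrease to $U(S)-U(S^*)$ as $r\uparrow1$, and monotone convergence gives $E[U(S)-U(S^*)]=0$. If $U$ is strictly concave, the quotients decrease strictly on $\{S\ne S^*\}$, so this event has probability zero. ∎

**COROLLARY 1.** *Let the game be symmetric, and let the market have a $U$-optimal capital $S^*$. Then the value is 0, and $S^*$ is optimal for both players. No capital with smaller expected utility is optimal for either.*

**PROOF.** Since $\psi(G,G)=0$ for all $G$, we have $v\equiv0$. Take $c=\kappa=0$. ∎

For the next result we return to the rules of Bell and Cover's Theorem 3. There $Z_i=W_iS_i$, where $W_i\ge0$, $EW_i\le1$, and $W_1$, $W_2$ and the market are independent.

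**COROLLARY 2.** *Let $\psi(x,y)=\phi(x/y)$ as in §1(b), with $\phi$ bounded, nondecreasing and nonconstant. Then $U(s)=k\ln s$ with $k>0$. In a market with a log optimal capital $S^*$, the game with independent multipliers has a saddle point. A strategy $(W,S)$ is optimal in it if and only if $S=S^*$ a.s. and $W$ is optimal for the same player in the primitive game with unit capitals.*

**PROOF.** By scaling, $v$ is constant and $U'_\pm(s)=U'_\pm(1)/s$. Since $U$ is differentiable somewhere, $U(s)=k\ln s$. If $k=0$, letting $z\to\infty$ in (2.3) gives $\phi(\infty)\le v\le\phi(0)$, so $\phi$ would be constant.

Optimal multipliers exist by Theorem 1, and the sufficiency of the stated conditions is Bell and Cover's theorem.

For necessity, note that we may take $G_s^\pm$ and $H_s^\pm$ to be the laws of $sW_1^*$ and $sW_2^*$, where $W_1^*\sim G_1^+$ and $W_2^*\sim H_1^+$. The last part of the preceding proof then uses only the replies $W_i^*S_r$, which the present rules allow. So $S=S^*$ a.s. Replies of the form $W'S^*$ now show that $W$ is optimal in the primitive game. ∎

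**COROLLARY 3.** *Log optimal capitals are optimal for both players in every market $\psi$-game if and only if $v$ is constant and $U(s)=k\ln s$ for some $k\ge0$.*

**PROOF.** Sufficiency follows from Theorem 3. For necessity, take two equally likely states and the capitals $(s(1+r),t(1-r))$, $|r|\le\frac12$. The log optimal choice is $r=0$, and by Lemma 3 it is $U$-optimal. So $sU'(s)=tU'(t)$ whenever both derivatives exist, and $U(s)=k\ln s$. Theorem 3 now gives $v(s)=c+2\kappa k\ln s$. Since $v$ is bounded, it is constant. ∎

## 5. Separate Utilities and Unbounded Payoffs

When condition (i) fails, one might hope that each player maximizes a utility of his own. For smooth, strictly concave utilities, this requires the value of the primitive game to split into two separate terms.

**THEOREM 4.** *Let $U_1,U_2$ be differentiable, increasing and strictly concave on $(0,\infty)$, with $U_2'/U_1'$ nonconstant. Suppose that in every market with two stocks, finitely many states and positive stock values, the maximizer of $EU_i(S)$ is optimal for player $i$, for $i=1,2$. Then there are constants such that*
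$$V(s,t)=c+a_1U_1(s)-a_2U_2(t).$$

**PROOF.** Let $\Delta$ be the set of positive pairs $(s,t)$, $s\ne t$, at which $\partial_1V$ exists. For each $t$ it omits only countably many $s$. On $\Delta$ define
$$(f,g,h)=(t-s)\big(U_1'(s),\ U_2'(t),\ \partial_1V(s,t)\big).$$

Suppose a random pair $(S_1,S_2)$ takes finitely many values in $\Delta$ and has $Ef=Eg=0$. For small $\varepsilon$, the capitals $S_1+r(S_2-S_1)$, $-\varepsilon\le r\le1+\varepsilon$, form a market with two positive stocks. The equations $Ef=Eg=0$ say that $S_i$ maximizes $EU_i$ in this market. By (4.3), $EV(S_1+r(S_2-S_1),S_2)$ is then largest at $r=0$, so $Eh=0$.

It follows that the convex cone $C\subset\mathbf R^3$ generated by the values of $(f,g,h)$ meets the third coordinate axis only at the origin. Project $C$ on the first two coordinates. The closure of the projection contains $\pm(U_1'(s),U_2'(s))$ for every $s$, and these vectors span the plane. The projection is thus a dense convex cone, and so is the whole plane.

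If $(u,h_1)$ and $(u,h_2)$ lie in $C$, choose $(-u,h_3)\in C$. Adding gives $h_1=-h_3=h_2$. So $C$ is the graph of an additive, positively homogeneous function, which must be linear. That is,
$$\partial_1V(s,t)=a_1U_1'(s)+bU_2'(t)\qquad\text{on }\Delta.$$

As $s\to\infty$ the left side tends to 0, since $V(\cdot,t)$ is bounded, concave and nondecreasing. Hence $bU_2'(t)$ does not depend on $t$, and $b=0$. So $V(s,t)-a_1U_1(s)$ depends only on $t$. Exchanging the players shows that $V(s,t)+a_2U_2(t)$ depends only on $s$, for some $a_2$. The two statements together prove the theorem. ∎

Bell and Cover allow unbounded $\phi$ and take the solution of the primitive game as given. With the corresponding hypothesis, we can drop both boundedness and regularity.

**THEOREM 5.** *Let $\psi$ be Borel with values in $[-\infty,\infty]$. Suppose there are a real constant $v$ and distributions $G_s,H_s\in\mathbf G_s$, Borel in $s>0$, such that*
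$$\psi(G,H_s)\le v\le\psi(G_s,H)\qquad\text{for all }G,H\in\mathbf G_s,$$
*all these integrals being defined. Then there are $\alpha(s),\beta(s)\ge0$ with which $H_s,G_s$ satisfy (2.3). For any such choice, $U(s)=\int_1^s\alpha$ is concave.*

*Suppose further that $S^*\in\mathbf S$ is positive, that $U$ is a.s. differentiable at $S^*$, and that*
$$E[U'(S^*)(S-S^*)]\le0\qquad\text{for all }S\in\mathbf S.\tag{5.1}$$
*Then $S^*$, followed by $G_{S^*}$ for player 1 or $H_{S^*}$ for player 2, guarantees $v$ against every strategy for which the expected payoff is defined.*

**REMARK.** For a ratio payoff with optimal multipliers $W_1^*,W_2^*$, take the laws of $sW_1^*$ and $sW_2^*$, with $\alpha(s)=\alpha(1)/s$. Then (5.1) follows from $E(S/S^*)\le1$. This recovers the minimax assertions of Bell and Cover's Theorems 3, 4 and 5.

**PROOF.** Any $G$ with finite mean can be mixed with the unit mass at 0 to give a member of $\mathbf G_s$. Hence $\psi^+$ is integrable under $G\times H_s$. Likewise $\psi^-$ is integrable under $G_t\times H$ when $H$ has finite mean. In particular, $\psi(G_t,H_s)$ is finite for all $s,t$.

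The function $k(r)=\sup_{G\in\mathbf G_r}\psi(G,H_s)$, $r>0$, is therefore greater than $-\infty$. It is concave and nondecreasing with $k(s)=v$, so it is finite. A supporting line at $s$ gives $\alpha(s)$. The case $z=0$ of (2.3) follows from $\psi(0,H_s)\le k(r)$ on letting $r\downarrow0$. We find $\beta(s)$ in the same way.

Bounding $\psi(G_t,H_s)$ from both sides by (2.3) gives $(\alpha(s)-\beta(t))(t-s)\ge0$ for all $s,t$. Thus $\alpha(r)\ge\beta(s)\ge\alpha(t)$ whenever $r<s<t$. So $\alpha$ is nonincreasing, and $\alpha=\beta=U'$ wherever $U$ is differentiable.

Against an opponent with capital $S$, player 2's strategy now holds the conditional expected payoff to at most $v+U'(S^*)(S-S^*)$. Player 1's strategy secures at least $v-U'(S^*)(S-S^*)$. Take expectations and use (5.1). ∎

## 6. Examples: The Utilities of Symmetric Games

For a symmetric payoff with $|\psi|\le1$, we may read $p=(1+\psi)/2$ as the probability that player 1 is declared the winner. Here $v=0$ and $A(s)=[U'_+(s),U'_-(s)]$, so one price at almost every $s$ determines $U$.

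We first show that the logarithm does not depend on scale invariance. It is enough that the trailing player's chance of winning grow at least in proportion to his capital.

**THEOREM 6.** *Let $\psi$ be symmetric and regular, with $|\psi|\le1$. Suppose that, for each $y>0$, the function $p(x,y)/x$ is nondecreasing on $0<x\le y$. Then $U(s)=\ln s$. Hence, in every market with a log optimal capital, that capital is optimal for both players and is a.s. the only optimal capital for either.*

**REMARK.** The conclusion $\alpha s=1$ below corresponds to complete rent dissipation in decisive contests. See Ewerhart (2017), from whose line of work we take the idea of examining the bottom of the support.

**PROOF.** Since $p(y,y)=\frac12$, we have $p(x,y)\le x/(2y)$ for $0<x\le y$. Regularity then gives $p(0,y)=0$, and so $p(y,0)=1$, for $y>0$.

Let $\alpha\in A(s)$, with corresponding distribution $H$, and put $\delta=(1-\alpha s)/2$. By (2.3),
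$$p(z,H)\le\delta+\alpha z/2,\qquad z\ge0.\tag{6.1}$$
In particular $\delta\ge0$. We must show that $\delta=0$. Under $H$ the left side of (6.1) has mean $\frac12$, and the right side has mean at most $\frac12$. So equality holds $H$-a.e. Let $a$ be the least point of the support of $H$.

Suppose first that $a=0$. An atom of mass $q>0$ at 0 would give $\delta=p(0,H)=q/2$. It would also give $p(z,H)\ge q$ for all $z>0$, contradicting (6.1) for small $z$. So there is no such atom, and there are points of equality $z_n\downarrow0$. Dominated convergence gives $\delta=\lim p(z_n,H)=0$.

Now suppose that $a>0$, and let $a\le x<z$. We compare $p(z,y)/z$ with $p(x,y)/x$. For $y\ge z$, the first is at least the second by hypothesis. For $y<x$, it is at least the second minus $1/a$. For $x\le y<z$, we have $p(z,y)=1-p(y,z)\ge1-y/(2z)$, so
$$\frac{p(z,y)}z\ge\frac1{2y}-\frac{(z-y)^2}{2yz^2}\ge\frac{p(x,y)}x-\frac{(z-a)^2}{2a^3}.$$
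Integrate over $y$ with respect to $H$. If $x$ is a point of equality in (6.1), we obtain
$$\frac\delta z\ge\frac\delta x-\frac{(z-a)^2}{2a^3}-\frac{H([0,x))}a.$$

If $a$ is an atom, take $x=a$. Otherwise let $x\downarrow a$ through points of equality. In both cases the last term disappears, leaving $\delta\le z(z-a)/(2a^2)$. Letting $z\downarrow a$ gives $\delta=0$.

Thus $U'(s)=1/s$, and Theorem 3 gives the remaining claims. ∎

**EXAMPLE 1. Winning in proportion to a score.** Let $p(x,y)=f(x)/(f(x)+f(y))$, as in §1(e). If $f$ is concave, increasing and differentiable, then $\psi(\cdot,s)$ is concave. So (2.3) holds with no gamble and $\alpha=f'(s)/(2f(s))$. Up to a constant, $U=\frac12\ln f$.

Suppose instead that $f(x)/x^2$ is nondecreasing, as it is for $f(x)=x^2e^x$. For $0<x<\rho x\le y$, put $k=f(y)/f(\rho x)\ge1$. Then
$$\frac x{p(x,y)}-\frac{\rho x}{p(\rho x,y)}\ge x(1+\rho^2k)-\rho x(1+k)=x(\rho-1)(\rho k-1)\ge0.$$
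Theorem 6 applies, and $U=\ln$ for every such $f$.

**EXAMPLE 2. Capital counted in whole units.** Let $\psi=\operatorname{sgn}(\lfloor x\rfloor-\lfloor y\rfloor)$, and let $k<s<k+1$ for an integer $k\ge0$. We use the distributions of Hart (2008). Against the uniform distribution on $\{0,2,\dots,2k\}$, an integer $j\ge0$ earns $\min\{1,(j-k)/(k+1)\}$. Against the uniform distribution on $\{1,3,\dots,2k+1\}$, it earns $\min\{1,(j-k-1)/(k+1)\}$.

The mixture $H$ of these two distributions with mean $s$ therefore has $\psi(z,H)\le(z-s)/(k+1)$. So $U'(s)=1/(k+1)$. Up to a constant, $U$ is the linear interpolation of the harmonic numbers $1+\frac12+\dots+\frac1n$.

**EXAMPLE 3. All possible utilities.** Every concave nondecreasing $u$ with $u(1)=0$ and $u'_+(s)\le1/s$ is induced by a symmetric regular payoff with $|\psi|\le1$. To see this, put $F(0,y)=0$ and
$$F(x,y)=\sup_{0<r\le x}u'_+(r)(r-y)^+,\qquad\psi(x,y)=F(x,y)-F(y,x).$$
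Then $0\le F\le1$, and $F=0$ for $x\le y$.

Increasing $x>0$ by $h$ changes $F$ by at most $u'_+(x)h$, and increasing $y>0$ by $h$ changes it by at most $u'_+(y)h$. Also $F(x,y)\uparrow F(x,0)$ as $y\downarrow0$. So $\psi$ is continuous except possibly at the origin. There (1.2) holds because $\psi(x,y)\ge0$ for $x\ge y$.

The definition gives $\psi(z,s)\le u'_+(s)(z-s)$ for all $z$. Hence $u'_+(s)\in A(s)$ and $U=u$. Together with Theorem 2(b), this determines the class of induced utilities exactly. The logarithm is its steepest member.

**EXAMPLE 4. A prize that grows with the winner's capital.** Fix $0<\gamma<1$. The richer player, with final capital $x$, collects $x^\gamma$ from the other, and ties pay nothing. Put $L=(2-\gamma)s/(1-\gamma)$, and let $G_s=H_s$ have the distribution function $(y/L)^{1-\gamma}$ on $[0,L]$. Its mean is $s$. For $z\le L$,
$$\psi(z,H_s)=L^{\gamma-1}z-(1-\gamma)L^{\gamma-1}(L-z)=(2-\gamma)L^{\gamma-1}(z-s).$$
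For $z>L$, the payoff $z^\gamma$ lies below the same line.

Theorem 5 applies with $v=0$ and $U'(s)$ proportional to $s^{\gamma-1}$. Condition (5.1) is then the first-order condition for maximizing $ES^\gamma$. The gamble scales with $s$, so it can be drawn before investing, as in Bell and Cover's theorem. As $\gamma\downarrow0$, the multiplier tends in law to their uniform variable on $[0,2]$.

## 7. Conclusions

For bounded regular payoffs, whether the two players share an optimal portfolio is decided by the game without a market. The $U$-optimal capitals solve every market game exactly when the players' prices for capital keep a fixed proportion at all equal capitals. Scale invariance is one way to ensure this, and symmetry is another. A symmetric payoff may rank random capitals cyclically, yet a positive maximizer of one fixed expected utility, followed by a fair gamble, cannot be beaten.

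The logarithm enters in two ways. It is forced by scale invariance, as in Bell and Cover's theorem. It is also the extreme case of the bound $U'(s)\le1/s$, which every symmetric contest satisfying the hypothesis of Theorem 6 attains. Thus the log optimal portfolio is minimax for many investors whose payoff is not a function of relative capital.

## References

ALPERN, S. AND J. V. HOWARD, "Winner-Take-All Games: The Strategic Optimisation of Rank," *Oper. Res.*, 65 (2017), 1165–1176.

BELL, R. AND T. M. COVER, "Competitive Optimality of Logarithmic Investment," *Math. Oper. Res.*, 5 (1980), 161–166.

——— AND ———, "Game-Theoretic Optimal Portfolios," *Management Sci.*, 34 (1988), 724–733.

BERNARD, C., J. S. CHEN AND S. VANDUFFEL, "Rationalizing Investors' Choices," *J. Math. Econom.*, 59 (2015), 10–23.

EWERHART, C., "Contests with Small Noise and the Robustness of the All-Pay Auction," *Games Econom. Behav.*, 105 (2017), 195–211.

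FAN, K., "Minimax Theorems," *Proc. Nat. Acad. Sci. U.S.A.*, 39 (1953), 42–47.

FISHBURN, P. C., "Nontransitive Measurable Utility," *J. Math. Psych.*, 26 (1982), 31–67.

GARIVALTIS, A., "Game-Theoretic Optimal Portfolios for Jump Diffusions," arXiv:1812.04603, 2018.

———, "Game-Theoretic Optimal Portfolios in Continuous Time," arXiv:1906.02216, 2019.

HART, S., "Discrete Colonel Blotto and General Lotto Games," *Internat. J. Game Theory*, 36 (2008), 441–460.

KECHRIS, A. S., *Classical Descriptive Set Theory*, Springer, New York, 1995.

RAMDAS, A., "Competitive Optimality in Testing by Betting via Bell-Cover Randomization," arXiv:2609.35714, 2026.

RAY, D. AND A. ROBSON, "Status, Intertemporal Choice, and Risk-Taking," *Econometrica*, 80 (2012), 1505–1531.

RENY, P. J., "On the Existence of Pure and Mixed Strategy Nash Equilibria in Discontinuous Games," *Econometrica*, 67 (1999), 1029–1056.

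ROCKAFELLAR, R. T., "Monotone Operators Associated with Saddle-Functions and Minimax Problems," *Proc. Sympos. Pure Math.*, 18, Part 1 (1970), 241–250.
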